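\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\sh}{\mathbf{h}}
\newcommand{\slo}{\mathbf{l}}
\newcommand{\sa}{\mathbf{a}}
\newcommand{\sbb}{\mathbf{b}}
\newcommand{\scc}{\mathbf{c}}
\newcommand{\sq}{\mathbf{q}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\varepsilon}
\newcommand{\defn}[1]{\textbf{#1}}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title[Convergence of the antibiotics time machine]{Antibiotics Time Machine can converge arbitrarily slowly with five genotypes, but not with four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The antibiotics time machine asks for the largest fraction $a_N$ of a wild type population that a plan of $N$ antibiotics can return to the wild type.
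Kileel asked how fast $a_N$ converges when it has a limit.
We determine the worst case for every number of genotypes, allowing any finite set of real transition matrices.
The error is $O(\exp(-cN))$ for two genotypes, $O(\exp(-c\sqrt N))$ for three and $O(N^{-c})$ for four, where $c>0$ depends on the antibiotics.
Each bound is sharp up to the value of~$c$.
With five genotypes, the error can exceed any prescribed null sequence infinitely often, and in an example with rational entries it decays no faster than a power of $1/\log N$.
\end{abstract}
\maketitle

\section{Problem statement and results}
Rotating antibiotics can undo the mutations that make bacteria resistant.
A longer rotation may undo more of them, and one would like to know how long a treatment must be before little is left to gain.
We study this question in the model of Mira \textsl{et al.}~\cite{MCG}, as formulated by Tran and Yang~\cite{TY}.

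The model has $d$ genotypes, or \defn{states}, and a population is a probability (row) vector on them.
An antibiotic acts by a $d\times d$ \defn{transition matrix}, that is, a nonnegative real matrix with row sums~$1$.
Fix a set $\T$ of $K$ such matrices, and let $\s$ be the population concentrated on the wild type.
The \defn{time machine} of length $N$ attains the value
\[ a_N=\max_{T_1,\dotsc,T_N\in\T}\s T_1T_2\dotsm T_N\s^\top. \]
Tran and Yang proved that computing $a_N$ is NP-hard.
They also recorded a question of Kileel: if $a=\lim_{N\to\infty}a_N$ exists, what is the rate of convergence?

For one antibiotic the rate is exponential.
Our first result shows that with several antibiotics it can deteriorate with each added genotype, until at five no rate survives.

\begin{thm}\label{thm:lower}
For each of the following statements there is a set $\T$ for which the limit $a$ exists and the statement holds, with constants $c,C>0$.
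\begin{enumerate}
\item[(a)] $d=3$, $K=3$, the entries are rational, and $a-a_N\geq 2^{-2\sqrt N-5}$ for all $N\geq2$.
\item[(b)] $d=4$, $K=3$, the entries are rational, and $a-a_N\geq cN^{-\gamma}$ for all $N\geq1$. Here $\gamma>0$ may be prescribed.
\item[(c)] $d=5$, $K=5$, the entries are rational, and $a-a_N\geq c(\log N)^{-C}$ for all $N\geq2$.
\item[(d)] $d=5$, $K=5$, the entries are real, and $a-a_N>\e_N$ for infinitely many~$N$. Here the sequence $\e_N\to0$ may be prescribed.
\end{enumerate}
\end{thm}

By adding unreachable states, (c) and (d) extend to every $d\geq5$.
Our second result shows that none of these examples can be built with fewer genotypes, and that the rates in (a) and (b) are the worst possible.

\begin{thm}\label{thm:upper}
Let $\T$ be a finite set of real transition matrices for which the limit $a$ exists.
There are $c,C>0$, depending on $\T$, such that for all $N\geq1$,
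\[ |a_N-a|\leq\begin{cases} C\exp(-cN) & d=2\\ C\exp(-c\sqrt N) & d=3\\ CN^{-c} & d=4.\end{cases} \]
\end{thm}

For $d=2$, one positive nonsingular matrix already shows sharpness.
If the limit does not exist, our proof gives the same rates along each residue class of a suitable modulus.
The bound for $d=4$ uses the fact that the wild type is both the start and the target.
It fails when the two may differ; see the end of Section~\ref{sec:lower}.

The five-state machine works best when two exponentially small losses are equal.
Each loss is set by an integer waiting time, so equalizing them is a problem of Diophantine approximation.
We construct the examples in Section~\ref{sec:construction} and prove Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.
Sections~\ref{sec:three} and~\ref{sec:four} prove Theorem~\ref{thm:upper}.

\subsection{Related literature}
The time machine is an unobservable Markov decision process, and the complexity of these was studied by Papadimitriou and Tsitsiklis~\cite{PT}.
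Work since \cite{TY} includes NP-hardness for two matrices~\cite{WH} and exact optimization methods~\cite{Koc}.

One may also view $\T$ as a probabilistic automaton.
The supremum of the acceptance probabilities of such an automaton cannot be approximated by any algorithm~\cite{MHC}, even with $62$ states (see~\cite{WBN}).
This excludes rates of convergence that are computable from the matrices when $d$ is large.
Closest to our examples is the automaton of Gimbert and Oualhadj~\cite{GO}, in which two exponentially decaying probabilities compete.
Our four-state example is a compressed form of their idea, and Fijalkow~\cite{Fij} studies the convergence speeds to which it gives rise.
We know of no earlier determination of the rate in terms of the number of states.

Three tools in the upper bounds have precedents.
Adjoining limits of powers as new letters is the stabilization of the Markov monoid~\cite{FGO}.
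Chatterjee, Saona and Ziliotto~\cite{CSZ} find repetitions by recording tuples of supports.
The martingale in Lemma~\ref{lem:harmless} is in the spirit of Blackwell~\cite{Bla}.

\subsection{Open problems}
Our results leave two natural questions.
\begin{enumerate}
\item Is the error $O((\log N)^{-c})$ for every convergent five-state machine with rational entries?
\item Do the transitions in Theorem~\ref{thm:lower} occur at the same values of $d$ when $K=2$?
\end{enumerate}

\section{Construction of the slow machines}\label{sec:construction}
A bold letter denotes both a state and the population concentrated on it.
The \defn{weight} $x_\z$ is the fraction of the population in state~$\z$.
Each machine has a ``waiting'' matrix $A$, a ``dose'' $D$, and a final matrix $F$ that moves the accumulated weight to~$\s$.

\subsection{Three states}
The states are $\s,\slo,\sh$, and
\[
\z A=\begin{cases}\frac12\s+\frac12\slo & \z=\s\\ \z&\text{otherwise,}\end{cases}\quad
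\z D=\begin{cases}\frac14\s+\frac34\slo&\z=\s\\ \frac14\s+\frac12\slo+\frac14\sh&\z=\slo\\ \frac14\s+\frac34\sh&\z=\sh,\end{cases}\quad
\z F=\begin{cases}\s&\z=\sh\\ \slo&\text{otherwise.}\end{cases}
\]

\subsection{Four states}
Decrease $\gamma$, if necessary, so that $\beta=2^{-1-\gamma}$ is rational.
The states are $\s,\slo,\sh,\sbb$.
Define $F$ by the same formula as above, and put
\[
\z A=\begin{cases}\frac12\s+\frac12\slo&\z=\s\\ \beta\sbb+(1-\beta)\sh&\z=\sbb\\ \z&\text{otherwise,}\end{cases}\qquad
\z D=\begin{cases}\sbb&\z=\sh\\ \frac12\sbb+\frac14\s+\frac14\slo&\z=\s\\ \frac12\s+\frac12\slo&\text{otherwise.}\end{cases}
\]

\subsection{Five states}
Fix a real parameter $t\geq1$, and let $\alpha=1/16$ and $\beta=16^{-t}$.
The states are $\s$, $\slo$, and three states numbered $1,2,3$.
The matrices $A,B,G,D$ send the weights $(x_1,x_2,x_3)$ to
\begin{align*}
A:&\quad \bigl(x_1+(1-\alpha^2)x_2,\ \alpha^2x_2,\ \alpha x_3\bigr), &
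G:&\quad \bigl(x_3,\ \tfrac{15}{16}x_1,\ \tfrac1{16}(x_1+x_2)\bigr),\\
B:&\quad \bigl(\beta x_1,\ x_2+(1-\beta^2)x_3,\ \beta^2x_3\bigr), &
D:&\quad \bigl(\tfrac{239}{240}x_1,\ \tfrac1{240}x_1,\ \tfrac1{32}x_\slo\bigr),
\end{align*}
and put all remaining weight on~$\slo$.
The matrix $F$ sends state $1$ to $\s$ and every other state to~$\slo$.
In particular, all five matrices send $\s$ to~$\slo$.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{Three states}
Let $e=\frac12-x_\sh$.
It equals $\frac12$ at the start and after $F$, and $A$ preserves it.
The matrix $D$ replaces it by $e/2+x_\s/4$.
After $DA^n$ we have $x_\s=2^{-n-2}$.
Hence the plans $A^j(DA^n)^mF$, with $m,n$ large and $j$ arbitrary, show that $\liminf a_N\geq\frac12$.

Conversely, take a plan of length at most $N$, put $k=\lceil\sqrt N\rceil$, and consider the doses since the last $F$ (or since the start).
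If there are at most $k$ of them, then $e\geq2^{-k-1}$.
Otherwise, one of the $k$ gaps between the last $k+1$ doses has length at most~$k$.
The dose ending that gap leaves $e\geq2^{-k-4}$, and at most $k-1$ doses follow it.
In both cases $e\geq2^{-2k-3}\geq2^{-2\sqrt N-5}$.

If the last matrix other than $A$ in a plan is $F$, then the final weight on $\s$ is at most the weight on $\sh$ just before that~$F$.
Otherwise it is at most $\frac14$, provided $N\geq2$.
So $a=\frac12$, and (a) follows.

\subsection{Four states}
Let $e=x_\s+x_\slo$.
It equals $1$ at the start and after $F$, and $A$ preserves it.
The matrix $D$ replaces it by $e'=e-x_\s/2+x_\sbb\geq e/2$.
If this dose follows $DA^n$, and $\xi=2^{-n}$, then
\begin{equation}\label{eqn:four}
e'=e-e\xi/4+(1-e)\xi^{1+\gamma}.
\end{equation}
Iterating with $n$ fixed drives $e$ to a limit of at most $4\xi^\gamma$.
So the plans $A^j(DA^n)^mF$ show that $a=1$.

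Suppose that $e\leq\frac12$ when a dose is applied.
Then (\ref{eqn:four}) holds for some $n$, and $e'<e$ forces $\xi<e^{1/\gamma}$.
Thus $e'\geq e(1-e^{1/\gamma}/4)$, and $e^{-1/\gamma}$ increases by at most a constant.
If instead $e>\frac12$, then $e'>\frac14$.
Therefore $e\geq cN^{-\gamma}$ throughout the first $N$ steps.
The last step leaves weight at most $1-e$ on $\s$ if it is $F$, and at most $\frac12$ otherwise.
This proves~(b).

\subsection{Five states}
For integers $n,m\geq0$, write $X=\alpha^n/4$ and $Y=\beta^m$, and define
\[ \varphi_{n,m}(z)=z+\frac{2XY-(X+Y)^2z}{16},\qquad \lambda_{n,m}=\frac{2XY}{(X+Y)^2}\leq\frac12. \]
The map $\varphi_{n,m}$ is an increasing contraction with fixed point $\lambda_{n,m}$.
Let $\Phi=\sup_{n,m}\varphi_{n,m}$.
Then $\Phi$ is nondecreasing and $\Phi(z)\geq z$, with equality when $z\geq\sup\lambda_{n,m}$.

\begin{lem}\label{lem:five}
The limit $a$ exists, and $a\geq\sup\lambda_{n,m}$.
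For every $\lambda\in[\frac14,\frac12]$ and $N\geq1$ we have $a_N\leq\Phi^N(\lambda)$, where $\Phi^N$ is the $N$th iterate.
\end{lem}

\begin{proof}
Inserting $A$ after the first step changes nothing.
So $a_N$ is nondecreasing for $N\geq1$, and the limit exists.

Call $A^nGB^m$ a \defn{round}, and put $\xi=\alpha^n$, $\zeta=\beta^m$ and $\sigma=x_1+x_2$.
The matrix $A$ preserves~$\sigma$.
The product $A^nG$ sends $(x_1,x_2,x_3)$ to $(\xi x_3,\frac{15}{16}(\sigma-\xi^2x_2),\frac1{16}\sigma)$.
So the round replaces $\sigma$ by
\begin{equation}\label{eqn:round}
\sigma'=\sigma-\tfrac{15}{16}\xi^2x_2-\tfrac1{16}\zeta^2\sigma+\xi\zeta x_3.
\end{equation}
Suppose that $x_1=z$, and apply $D$ followed by this round.
By (\ref{eqn:round}),
\begin{equation}\label{eqn:first}
\sigma'=z+\tfrac1{16}\bigl(2XYx_\slo-(X^2+Y^2)z\bigr)\leq\varphi_{n,m}(z),
\end{equation}
where $x_\slo$ is the weight before~$D$.
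Equality holds if $x_\slo=1-z$.
A further $A^k$, with $k\to\infty$, leaves weight $\sigma'$ on state $1$ and the rest on~$\slo$.
Repeating this and finishing with $F$ gives $a\geq\lambda_{n,m}$.

For the upper bound, note that $x_1=x_2=x_3=0$ before the first $D$, and from any $F$ until the next~$D$.
Also, $\s$ receives weight only from state~$1$.
It therefore suffices to prove the following for $\lambda\geq\frac14$: if $x_1\leq\lambda$ when $D$ is applied, then $x_1\leq\Phi(\lambda)$ for as long as only $A,B,G$ follow.

After any step, $x_3\leq\frac1{16}$.
After $A$ or $D$ we also have $x_2\leq\frac1{16}$, and after $B$ or $G$ we have $x_1\leq\frac1{16}$.
Hence each of the pairs $AB$, $DB$, $BG$, $GG$ leaves $x_1+x_2+x_3\leq\frac3{16}$.
None of $A,B,G$ increases this sum, so we may assume that these pairs do not occur.
The steps after $D$ then form a sequence of rounds, followed by a power of~$A$.

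The first round gives $\sigma'\leq\Phi(\lambda)$ by (\ref{eqn:first}).
Each $G$ is preceded by $A$ or $D$, so $x_2\leq x_1$ just before it.
Thus $x_3\leq\frac2{15}x_2$ just after it, and $B$ preserves this inequality.
For every later round, (\ref{eqn:round}) and $\sigma\geq x_2$ now give
\[ \sigma'-\sigma\leq-x_2\bigl(\tfrac{15}{16}\xi^2+\tfrac1{16}\zeta^2-\tfrac2{15}\xi\zeta\bigr)\leq0. \]
So $x_1\leq\sigma\leq\Phi(\lambda)$ throughout.
\end{proof}

We prove (d) first.
We have $X/Y=16^{tm-n-1/2}$.
If $t$ is irrational, this ratio comes arbitrarily close to $1$, and Lemma~\ref{lem:five} gives $a=\frac12$.
If $t$ is rational with odd denominator $q$, then $|tm-n-\frac12|\geq\frac1{2q}$.
In that case $\sup\lambda_{n,m}<\frac12$, and the lemma gives $a<\frac12$.

Each $a_N$ is continuous in~$t$.
So for every $k$, the set
\[ \{t\geq1:\ \tfrac12-a_N>\e_N\text{ for some }N\geq k\} \]
is open in $[1,\infty)$.
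It is dense, since it contains the rationals with odd denominator.
By Baire's theorem, some irrational $t$ lies in all of these sets.
This proves~(d).

For (c), take $\beta=1/27$.
Then $t$ is irrational, so $a=\frac12$.
By Baker's theorem \cite[Theorem~3.1]{Bak}, there is $\kappa>0$ such that $|j\log3-k\log2|\geq(j+k+1)^{-\kappa}$ for all integers $j,k\geq0$ that are not both zero.
Thus $|\log(X/Y)|\geq(3m+4n+3)^{-\kappa}$.
For $z=\frac12-e$ with $0<e\leq\frac14$, we have
\[ \varphi_{n,m}(z)-z=\frac{XY}{16}\Bigl(4e-z\frac{(X-Y)^2}{XY}\Bigr)\leq\frac{XY}{16}\Bigl(4e-\frac14\log^2\frac XY\Bigr). \]
Let $N\geq2$ and $e\leq e_0=\frac1{16}(\log_2N)^{-2\kappa}$.
The right side is positive only if $3m+4n+3>\log_2N$, and then $XY\leq2/N$.
Hence $\Phi(z)-z\leq e/(2N)$.
Lemma~\ref{lem:five} with $\lambda=\frac12-e_0$ yields
\[ \tfrac12-a_N\geq e_0\bigl(1-\tfrac1{2N}\bigr)^N\geq e_0/2. \]
This proves (c), and with it Theorem~\ref{thm:lower}. \qed

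\medskip
Now delete $\s$ and $F$, start from $\slo$, and maximize the final weight on state~$1$.
Lemma~\ref{lem:five} holds for this problem by the same proof.
So four states allow arbitrarily slow convergence, in the sense of (d), when the start and the target differ.

\section{Proof of Theorem~\ref{thm:upper} for two and three states}\label{sec:three}
Let $r_d(N)$ denote the bound in Theorem~\ref{thm:upper}.
We shall find an integer $P\geq1$ such that
\begin{equation}\label{eqn:goal}
a_{N'}\geq a_N-r_d(n)\qquad\text{whenever $N,N'\geq n$ and $N\equiv N'\pmod P$.}
\end{equation}
The hypothesis is symmetric in $N$ and $N'$, so the theorem follows by letting $N'\to\infty$.
All constants below depend only on~$\T$.

A \defn{word} is a finite sequence of transition matrices, its \defn{letters}, and also stands for their product.
A \defn{factor} is a block of consecutive letters.
A \defn{payoff} is a column vector $y\in[0,1]^d$, and the \defn{value} of a word $w$ is $\s wy$.
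The default payoff is~$\s^\top$.
We measure matrices by their largest absolute row sum, so errors add when several factors of a word are perturbed.
We write $u^\infty=\lim u^k$ when this limit exists, in which case the convergence is exponential.

Let $\osc y=\max y-\min y$.
Multiplying $y$ by a transition matrix neither raises its maximum nor lowers its minimum.
Call a matrix \defn{$r$-separating} if it has $r$ rows with pairwise disjoint supports.
If $M$ is not $2$-separating, it is \defn{scrambling}.
Then any two rows overlap, so there is $\rho<1$ with $\osc My\leq\rho\osc y$ for all~$y$.

\subsection{Two states}
Take $P=2$ and an optimal word of length~$N$.
Every letter is a permutation matrix or is scrambling.

Suppose that $N'>N$.
If the word contains a permutation, append copies of its square.
If not, put arbitrary letters in front, which changes the value by at most~$\rho^N$.

Suppose that $N'<N$.
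Among three consecutive permutations, two are equal and can be deleted without changing the product.
Do so until the length is $N'$ or no such triple remains.
In the latter case keep only the last $N'$ letters, which changes the value by at most $\rho^{\lfloor N'/3\rfloor}$.
This proves (\ref{eqn:goal}) for $d=2$.

\subsection{Reduced words}
This subsection serves both $d=3$ and $d=4$.
Fix $P\geq1$.
Letters from $\T$ have \defn{duration} $1$, and the extra letters introduced below have duration~$0$.
The duration of a word is the sum of those of its letters, modulo~$P$.

\begin{lem}\label{lem:simple}
There is $L_1=L_1(d,P)$ with the following property.
Suppose that rows $i_1,\dotsc,i_{d-1}$ of a word $w$ have pairwise disjoint supports.
Then any $L_1$ consecutive letters of $w$ contain a factor $u$ of length at least $2$ and duration $0$, say $w=w'uw''$, such that row $i_k$ has the same support in $w'$ as in $w'u$ for every $k$, and
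\begin{equation}\label{eqn:simple}
u=\beta I+(1-\beta)u^\infty\qquad\text{with }\beta=\det u\in[0,1].
\end{equation}
\end{lem}

\begin{proof}
For each prefix of $w$, record the supports of the $d-1$ rows, the duration, the parity of the length, and the parity of the number of letters with negative determinant.
There are boundedly many records.
Let $u$ be the factor between two equal ones, so that $\det u\geq0$.
The $d-1$ supports are pairwise disjoint, because rows that overlap in a prefix overlap in~$w$.
Each is closed under~$u$.
Hence $u$ has $d-1$ independent fixed vectors, and its remaining eigenvalue is~$\beta$.
If $\beta<1$, diagonalizing gives (\ref{eqn:simple}).
If $\beta=1$, then $u=I$, since the powers of $u$ are bounded.
\end{proof}

An \defn{edge} of a matrix is a position with a positive entry.
A nonempty word $u$ is a \defn{loop} if $u^2$ has the same edges as~$u$.
The edge relation of a loop is transitive.
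So every state has edges to all states of some recurrent class, and $u^\infty$ exists.
The row of $u^\infty$ at a state is a mixture, with positive coefficients, of the stationary distributions of the recurrent classes to which that state has an edge.

By Ramsey's theorem, under a homomorphism to a given finite monoid, every sufficiently long word has a nonempty factor with idempotent image.
Put $L_2=3L_1$, and map a word to its set of edges, its duration, and its length modulo~$L_2$.
We obtain $L_3=L_3(d,P)$ such that every word of length $L_3$ contains a loop of duration $0$ and length at least~$L_2$.

Let $\A$ consist of $\T$ and one extra letter $u^\infty$ for each word $u$ over $\T$ such that $u$ has length at most $L_3$ and duration $0$, $u\neq I$, and $u^\infty$ exists.
The set $\A$ is finite.
The extra letters are singular, since $uu^\infty=u^\infty$.
Given a payoff, a word over $\A$ is \defn{reduced} if every shorter word over $\A$ of the same duration has smaller value.
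Any word can be replaced by a reduced one of the same duration and at least the same value.

\begin{lem}\label{lem:reduced}
A reduced word has no $(d-1)$-separating factor of length at least~$L_2$.
\end{lem}

\begin{proof}
Let $w$ be such a factor.
Any $L_1$ consecutive letters of $w$ include a singular one.
Otherwise they all lie in $\T$, and Lemma~\ref{lem:simple} gives a factor $u$ satisfying (\ref{eqn:simple}).
By linearity, either deleting $u$ or replacing it by the letter $u^\infty$ would shorten the word without lowering the value.

Apply Lemma~\ref{lem:simple} away from the first and last $L_1$ letters.
We get $w=w'uw''$ with $w'$ and $w''$ singular.
Let $S_k$ be the support of row $i_k$ of $w'$, and hence of~$w'u$.
Rows of $w''$ indexed by different sets $S_k$ have disjoint supports.
As $w''$ has rank at most $d-1$, all rows indexed by the same $S_k$ are equal.
So $w'uw''$ and $w'w''$ agree in rows $i_1,\dotsc,i_{d-1}$.
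The corresponding rows of the singular matrix $w'$ span its row space, and so $w'uw''=w'w''$.
Thus $u$ can be deleted, a contradiction.
\end{proof}

\subsection{Three states}
Let $L=L_1(3,1)$ and $P=L!$, and let $k\geq1$.
Below, $\rho<1$ is a suitable constant.

First we shorten words, for an arbitrary payoff.
Pass to a reduced word.
By Lemma~\ref{lem:reduced}, each of its factors of length $L_2$ is scrambling.
Keep the last $kL_2$ letters, and replace any earlier ones by fewer than $P$ letters of $\T$ with the same total duration.
Then replace each extra letter $u^\infty$ by~$u^k$.
The result is a word over $\T$ with the original duration and length $O(k^2)$, and we have lost $O(k\rho^k)$ in value.

Next we lengthen words.
Let $w$ be a word over $\T$ of length $|w|\geq C_1k$, and let $N'\geq|w|+Lk^2$ with $N'\equiv|w|\pmod P$.
Cut $w$ into blocks of length~$L$.
If the integer $C_1$ is large enough, then by Lemma~\ref{lem:simple} either $k$ blocks are scrambling, or $k$ blocks contain the same word $u$ satisfying (\ref{eqn:simple}).
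In the first case, put arbitrary letters in front.
In the second, if $u=I$, insert more copies of~$u$.
If $u\neq I$, expand all $k$ copies by (\ref{eqn:simple}).
The term in which every copy becomes $I$ has coefficient $\beta^k$, so some other term loses at most $\beta^k$ in value.
In that term, replace each $u^\infty$ by a power of $u$ with exponent at least~$k$.
Since $|u|$ divides $P$, the exponents can be chosen to give total length~$N'$.
In every case we reach length $N'$ and lose $O(k\rho^k)$.

Finally, take an optimal word of length $N$, and absorb its last $C_1k$ letters into the payoff.
Shorten the rest, restore those letters, and lengthen the result to~$N'$.
This is possible with $k=\lfloor c\sqrt n\rfloor$, which proves (\ref{eqn:goal}) for $d=3$.

\section{Proof of Theorem~\ref{thm:upper} for four states}\label{sec:four}
Let $d=4$.
If some $T\in\T$ fixes $\s$, then $a_N=1$ for all~$N$.
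So we assume that
\begin{equation}\label{eqn:moves}
\s T\neq\s\qquad\text{for all }T\in\T.
\end{equation}

\subsection{Lengthening and shortening}

\begin{lem}\label{lem:harmless}
Let $y$ be a payoff, and let $w$ contain $n$ disjoint loops whose positive entries are at least~$\eta$.
One of these loops, $u$, can be replaced by any $u^k$ with $1\leq k\leq\infty$ while changing each coordinate of $wy$ by at most $\sqrt{2/(\eta n)}$.
\end{lem}

\begin{proof}
Run the Markov chain given by $w$ from a uniformly random state.
The conditional expectation of the final payoff is a martingale in $[0,1]$, so the variances of its increments sum to at most~$\frac14$.
Given the state just before the $j$th loop, let $\Omega_j$ be the difference between the largest and smallest possible values of the martingale just after it.
The conditional variance of this increment is at least $\eta\Omega_j^2/2$.
So some $j$ has $\mathbb E\,\Omega_j^2\leq1/(2\eta n)$.
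Conditioning on the initial state multiplies this bound by at most~$4$.
Every edge of $u^k$ is an edge of $u$, so the replacement changes the expected payoff by at most the conditional expectation of~$\Omega_j$.
\end{proof}

Choose $L_0$ such that every word of length $L_0$ contains a loop.
Put $P=L_0!$, and define $L_2$, $L_3$ and $\A$ with this~$P$.
By Lemma~\ref{lem:harmless}, a word of length $\ell\geq L_0$ over $\T$ can be lengthened by any multiple of $P$ at a loss of $O(\ell^{-1/2})$.
The main task is to shorten words.

\begin{lem}\label{lem:short}
For every word $w$ over $\T$, payoff $y$ and $\delta\in(0,\frac12)$, there is a word over $\T$ with the same duration, length at most $\delta^{-C}$, and value at least $\s wy-C\delta$.
\end{lem}

This implies (\ref{eqn:goal}).
Indeed, absorb the last $\lceil\delta^{-2}\rceil$ letters of an optimal word of length $N$ into the payoff, shorten the rest, and lengthen the whole to~$N'$.
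For large $n$ this is possible with $\delta=n^{-c}$, and the loss is~$O(\delta)$.
It remains to prove Lemma~\ref{lem:short}.

\subsection{Cheap matrices}
A matrix is \defn{cheap} with duration $r$ if, for some $C$ and all $\delta\in(0,\frac12)$, it is within $\delta$ of a word over $\T$ of duration $r$ and length at most~$\delta^{-C}$.
The letters of $\A$ are cheap.
So are products of cheap matrices, with durations adding.
If $u$ is a loop over $\A$ of duration $0$, then $u^\infty$ is cheap with duration~$0$.

Let $E$ be such a limit, with exactly two recurrent classes and stationary distributions $\pi^+,\pi^-$.
A \defn{pump} is a family $M_k=XV^kYE$, $k\geq1$, with $X,V,Y$ cheap, such that
\[ \pi^-M_k=(1-p_k)\pi^-+p_k\pi^+,\qquad \pi^+M_k=(1-q_k)\pi^++q_k\pi^-, \]
where $p_k\geq c\alpha^k$ and $q_k\leq\beta^k$ for some $c>0$ and $0\leq\beta<\alpha\leq1$.
A single cheap matrix ending in $E$ that fixes $\pi^+$ but not $\pi^-$ is a pump, with $V=I$, $\alpha=1$ and $\beta=0$.

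\begin{lem}\label{lem:pump}
If there is a pump, then the matrix with all rows equal to $\pi^+$ is cheap with every duration.
\end{lem}

\begin{proof}
Each row of $M_k^m$ is a mixture of $\pi^+$ and $\pi^-$ in which $\pi^-$ has coefficient at most $(1-p_k)^{m-1}+q_k/p_k$.
For $m=P\lceil k\alpha^{-k}\rceil$, this is exponentially small in~$k$.
So accuracy $\delta$ requires $k=O(\log(1/\delta))$, and hence $\delta^{-O(1)}$ factors $X,V,Y,E$.
Approximating each factor to a sufficiently high power of $\delta$ gives a word of duration $0$ and length $\delta^{-O(1)}$.
Letters put in front adjust the duration.
\end{proof}

\subsection{The structure of a reduced word}
We may replace $w$ by a reduced word over~$\A$.
Write
\[ w=v_0u_1v_1u_2\dotsm u_mv_m, \]
where each $u_j$ is a loop of duration $0$ and length at least $L_2$, and the words $v_{j-1}u_j$ and $v_m$ have length at most~$L_3$.
Let $E_j=u_j^\infty$.
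By Lemma~\ref{lem:reduced}, each $u_j$ has at most two recurrent classes.
Let $\eta\in(0,\frac12]$ be a lower bound for the positive entries of all words over $\A$ of length at most~$L_3$.

Let $y_j=v_ju_{j+1}\dotsm v_my$ be the payoff seen just after~$u_j$.
Put $\omega_j=\osc y_j$ and $\Delta_j=\omega_j-\omega_{j-1}$.
As $j$ increases, $\max y_j$ does not decrease and $\min y_j$ does not increase.
So $\Delta_j\geq0$ and $\sum\Delta_j\leq1$.
Call $j\geq1$ \defn{calm} if $\omega_j>0$ and $\Delta_j\leq\eta^2\omega_j/4$.

\begin{lem}\label{lem:calm}
If $j$ is calm, then $u_j$ has exactly two recurrent classes $R_j^+$ and $R_j^-$, with
\[ y_j\geq\max y_j-\Delta_j/\eta\ \text{ on }R_j^+,\qquad y_j\leq\min y_j+\Delta_j/\eta\ \text{ on }R_j^-. \]
If $j$ and $j+1$ are calm, then $v_ju_{j+1}$ has no edge from $R_j^+$ to $R_{j+1}^-$ or from $R_j^-$ to $R_{j+1}^+$.
\end{lem}

\begin{proof}
Consider the row of $v_{j-1}u_j$ at a state maximizing $y_{j-1}$.
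It averages $y_j$ to at least $\max y_j-\Delta_j$.
So $y_j\geq\max y_j-\Delta_j/\eta$ on its support, which contains a recurrent class of~$u_j$.
The minimum is treated in the same way.
The two classes differ because $2\Delta_j/\eta<\omega_j$.

For the second claim, on $R_j^+$ we have
\[ \max y_{j+1}-y_j\leq\Delta_{j+1}+\Delta_j/\eta\leq\eta\omega_{j+1}/2. \]
At a state with an edge to $R_{j+1}^-$, the left side is at least $\eta\omega_{j+1}-\Delta_{j+1}>\eta\omega_{j+1}/2$.
The other case is symmetric.
\end{proof}

For calm $j$, let $\pi_j^\pm$ be the stationary distribution of $u_j$ on $R_j^\pm$, and let $\mu_j$ be the maximum of $y_j$ on~$R_j^-$.
The next lemma is the heart of the proof.
It says that if a stretch of the word gains noticeably for the lower class, then the whole initial population can be brought cheaply to the upper class.

\begin{lem}\label{lem:restart}
Let $n\geq1$ and $j<j'-n$.
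Suppose that all indices in $[j,j']$ are calm, $u_j=u_{j'}$, and $R_j^+=R_{j'}^+$.
Suppose also that
\[ \mu_j>\mu+(1-\eta)^n,\qquad\text{where }\mu=\max\{\mu_i:j'-n\leq i\leq j'\}. \]
Then for every duration there is a cheap matrix sending $\s$ to~$\pi_j^+$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:calm}, $v_iE_{i+1}$ sends every state of $R_i^\pm$ to $\pi_{i+1}^\pm$ for $j\leq i<j'$.
Since $j'$ can be identified with $j$, these matrices form a cycle.
So for all $i,i'\in[j,j']$ there is a cheap matrix $\Gamma_{i,i'}$, ending in $E_{i'}$, that sends $R_i^\pm$ to~$\pi_{i'}^\pm$.
It is thus enough to send $\s$, with every duration, to one fixed $\pi_i^+$.
By Lemma~\ref{lem:pump}, finding a pump for some $E_i$ suffices.

\smallskip\noindent\emph{Step 1: a path from the lower class to the upper class.}
Let $p$ be the last index in $[j,j']$ at which $\mu_p$ is largest.
Then $p<j'-n$.
Choose $\scc_p\in R_p^-$ with $y_p(\scc_p)=\mu_p$.
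For $p<i\leq j'$, let $\scc_i^-$ be a successor of $\scc_{i-1}$ under $v_{i-1}$ that maximizes $u_iy_i$, and let $\scc_i$ be a successor of $\scc_i^-$ under $u_i$ that maximizes~$y_i$.
The payoff does not decrease along this path, so
\begin{equation}\label{eqn:above}
y_i(\scc_i)\geq\mu_p>\mu_i\qquad(p<i\leq j').
\end{equation}
In particular $\scc_i\notin R_i^-$, and hence $\scc_i^-\notin R_i^-$.

Some $\scc_i^-$ has an edge of $u_i$ to $R_i^+$.
Otherwise each has an edge to $R_i^-$, and for $j'-n<i\leq j'$ we get
\[ y_{i-1}(\scc_{i-1})-\mu\leq(1-\eta)\bigl(y_i(\scc_i)-\mu\bigr). \]
These inequalities give $\mu_p-\mu\leq(1-\eta)^n$, contrary to the hypothesis.
Let $q\in(p,j']$ be the first index with such an edge.

\smallskip\noindent\emph{Step 2: critical loops.}
Call $i\in(p,q)$ \defn{critical} if the four states can be named $\sh,\sbb,\slo,\sa$ so that $R_i^+=\{\sh\}$, $R_i^-=\{\slo\}$, $\scc_i^-=\scc_i=\sa$, and
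\[ \sbb u_i=\beta\sbb+(1-\beta)\sh,\qquad \sa u_i=\alpha\sa+(1-\alpha)\slo,\qquad 0<\alpha,\beta<1. \]
We claim that for $p<i<q$, the word $v_{i-1}u_i$ maps $R_{i-1}^+$ into $R_i^+$ unless $i$ is critical, in which case it maps $R_{i-1}^+$ into $\{\sh,\sbb\}$.

Indeed, by Lemma~\ref{lem:calm}, the states reached from $R_{i-1}^+$ by $v_{i-1}$ have no edge of $u_i$ to~$R_i^-$.
By transitivity, neither do their successors.
This settles the critical case.
Suppose now that one of these successors, $\sbb$, lies outside~$R_i^+$.
Then $\sbb$ is transient.
The states $\scc_i^-$ and $\scc_i$ lie outside $R_i^-$ and have no edge to $R_i^+$, so they are transient and differ from~$\sbb$.
As $d=4$, they are the same state $\sa$, and both recurrent classes are singletons.
Transitivity excludes edges between $\sa$ and $\sbb$, so $\sbb$ was reached from itself.
Thus $i$ is critical, as claimed.

Next we show that $\alpha>\beta$ at every critical index.
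The matrix $u_i$ is nonsingular, so it is a word over $\T$, and $E_i$ is a letter of~$\A$.
Replacing $u_i$ by $u_i^k$, for $0\leq k\leq\infty$, gives $w$ a value of the form $\kappa_0+\kappa_1\alpha^k+\kappa_2\beta^k$.
Here $\kappa_1$ is the weight on $\sa$ just before $u_i$, multiplied by $y_i(\sa)-y_i(\slo)$.
So $\kappa_1\geq0$ by (\ref{eqn:above}).
Since $w$ is reduced, $k=1$ is strictly better than both $k=0$ and $k=\infty$, that is,
\[ \kappa_1\alpha+\kappa_2\beta>\max(0,\kappa_1+\kappa_2). \]
If $\alpha\leq\beta$, the left side would be at most $\beta(\kappa_1+\kappa_2)$, which is impossible.

\smallskip\noindent\emph{Step 3: entering and leaving the critical loops.}
Follow the population $\pi_p^+$ along $v_pu_{p+1}\dotsm$.
If it lies in $R_i^+$ after $u_i$ for every $i\in(p,q)$, then
\[ \Gamma_{q,p}\,v_pu_{p+1}\dotsm v_{q-1}E_q \]
fixes $\pi_q^+$.
Because of the path from Step~1, it does not fix $\pi_q^-$, so it is a pump.

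Otherwise, let $f$ be the first index at which this fails, and let $g$ be the last critical index.
Then $f$ is critical and $f\leq g$.
Write $u,E,\sh,\sbb,\slo,\sa$ for the data at $f$, and use primes for the data at~$g$.
Put
\[ X=\Gamma_{f,p}\,v_pu_{p+1}\dotsm v_{f-1}u_f,\qquad Y=v_gu_{g+1}\dotsm v_{q-1}E_q\,\Gamma_{q,f}. \]
By the choice of $f$, the support of $\sh X$ is $\{\sh,\sbb\}$.
By Step~1, the support of $\slo X$ contains $\slo$ and~$\sa$.
If it contains anything else, then $XE$ is a pump.
So we assume that it equals $\{\slo,\sa\}$.
By the choice of $g$ we have $\sh'Y=\sh$, and by Step~1, $\sa'Y$ has positive weight on~$\sh$.

\smallskip\noindent\emph{Step 4: comparing the two loops.}
If $\{\sh',\sbb'\}=\{\sh,\sbb\}$, then $X(u')^kY$ is a pump.
Indeed, it keeps at least $1-(\beta')^k$ of the weight on $\sh$, and it moves at least $c(\alpha')^k$ of the weight on $\slo$ through $\sa'$ to~$\sh$.
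If $\{\sh',\sbb'\}=\{\slo,\sa\}$, then $\Gamma_{f,g}E$ exchanges $\sh$ and $\slo$, and $\Gamma_{f,g}EX(u')^kY$ is a pump for the same reason.

In the remaining cases, one of the pairs $\{\sh',\sbb'\}$ and $\{\slo',\sa'\}$ is $\{\sh,\z\}$ with $\z\in\{\slo,\sa\}$.
The matrix $E'$ sends both members of this pair to one of them, $\sq\in\{\sh',\slo'\}$.
Say that a state is \defn{good} if some cheap matrix sends it to~$\sh$.
The states $\sh,\sbb,\sh',\sbb'$ are good, by means of $E$ and $E'\Gamma_{g,f}$.
If $\sq$ is good, by means of $Z$, then $Xu^kE'ZE$ is a pump.
This is because $\sh Xu^k$ has weight at least $1-\beta^k$ on $\sh$, and $\slo Xu^k$ has weight at least $c\alpha^k$ on~$\z$.

Suppose that $\sq$ is not good.
Then $\sq=\slo'=\z$ and $\sa'=\sh$.
Since $\sq E=\slo$, the state $\slo$ is not good either, which forces $\slo=\slo'$.
Hence $\{\sh',\sbb'\}=\{\sa,\sbb\}$, and $\slo$ is the only state that is not good.

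Write $u=T\tilde u$ with $T\in\T$.
The matrix $\tilde u$ is nonsingular, so its rows are distinct.
As $u$ fixes $\sh$ and $\slo$, it follows that $\sh T$ and $\slo T$ are distinct single states.
The state $\slo T$ cannot be good, so $\slo T=\slo$.
By (\ref{eqn:moves}), $\s\neq\slo$, and therefore $\s$ is good.
Only the duration is still to be arranged.

If $\sh T=\sh'$, then $Xu^kTu'Y$ is a pump.
To see this, note that $Tu'Y$ fixes~$\sh$.
Moreover, the nonsingular matrix $T$ sends some of the weight on $\sa$ to states other than $\slo'$, and $u'Y$ moves a positive fraction of each of those to~$\sh$.

If $\sh T\neq\sh'$, then either $\sh T\in\{\sh,\sbb\}$, or $\sh T=\sa=\sbb'$ and $\sh'=\sbb$.
Accordingly, $TE$ or $TE'E$ fixes~$\sh$.
This matrix is cheap with duration~$1$.
Appending its powers to a cheap matrix that sends $\s$ to $\sh$ gives every duration.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:short}}
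Put $\e=\delta^2$ and $n=\lceil\e^{-2}\rceil$.
The indices $j\geq1$ with $\omega_j>\delta$ form a final interval, and only $O(1/\delta)$ of them fail to be calm.
So the calm ones among them form $O(1/\delta)$ maximal runs.
Cut each run into blocks of $2n$ consecutive indices and a shorter remainder.
A block is \defn{quiet} if the sum of its $\Delta_j$ is at most~$\e$.
At most $1/\e$ blocks are not quiet.

In each quiet block $\{i+1,\dotsc,i+2n\}$, use Lemma~\ref{lem:harmless} to mark one of the last $n$ indices, $j$, such that replacing $u_j$ by $E_j$ changes each coordinate of $y_i$ by~$O(\e)$.
The \defn{type} of the block consists of $u_j$, $R_j^+$, and the duration of $v_0u_1\dotsm u_j$.
There are $O(1)$ types.

In each run, select the first quiet block and the last quiet block of the same type.
Then repeat with the part of the run after the latter block.
Each type is selected at most once per run.
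When the two selected blocks differ, call the interval $[j,j']$ between their marked indices a \defn{jump}.
There are $O(1/\delta)$ jumps, and only $O(n/\e+n/\delta)=O(\delta^{-6})$ indices with $\omega_j>\delta$ lie outside them.

Call a jump \defn{productive} if $\mu_j>\min y_{j'}+3\e/\eta$.
For a jump that is not productive, Lemma~\ref{lem:calm} gives
\[ \pi_j^+y_{j'}\geq\max y_{j'}-\e/\eta\geq\pi_j^+y_j-\e/\eta,\qquad
\pi_j^-y_{j'}\geq\min y_{j'}\geq\pi_j^-y_j-3\e/\eta. \]
So $E_jy_{j'}\geq E_jy_j-3\e/\eta$ in every coordinate.
Replace the factor $u_jv_j\dotsm u_{j'}$ by~$E_j$.
This preserves the duration, and it lowers each coordinate of the payoff at the start of the block of $j$ by at most~$O(\e)$.
Make this replacement for every jump that is not productive, from right to left.
Transition matrices preserve coordinatewise inequalities, so the losses add up to $O(\e/\delta)=O(\delta)$.

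Suppose that there is no productive jump.
If some $i\geq1$ has $\omega_i\leq\delta$, take the last such $i$, and replace $v_0u_1\dotsm u_i$ by fewer than $P$ letters of $\T$ with the same total duration.
The total loss remains~$O(\delta)$.

Otherwise, let $[j,j']$ be the last productive jump.
The indices $j'-n,\dotsc,j'$ lie in one quiet block, so Lemma~\ref{lem:calm} gives $\mu_i\leq\min y_{j'}+2\e/\eta$ for each of them.
Also, $(1-\eta)^n\leq1/(\eta n)\leq\e/\eta$.
Hence Lemma~\ref{lem:restart} applies to this jump in the original reduced word.
Replace everything up to and including $u_{j'}$ by a cheap matrix of the same duration that sends $\s$ to~$\pi_j^+$.
Since
\[ \pi_j^+y_{j'}\geq\max y_{j'}-\e/\eta\geq\s wy-\e/\eta, \]
the total loss is again~$O(\delta)$.

In both cases we are left with a product of $O(\delta^{-6})$ cheap matrices.
They can be drawn from a finite list that depends only on~$\T$.
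The list consists of the letters of $\A$, the limits of the loops over $\A$ of duration $0$ and length at most $L_3$, and, for each recurrent class of such a loop and each duration, one cheap matrix sending $\s$ to the stationary distribution of the class, if there is one.
Approximate each factor to within $\delta^7$ by a word over~$\T$ of its duration.
The resulting word has the required duration, length $\delta^{-O(1)}$, and value at least $\s wy-O(\delta)$.
This proves Lemma~\ref{lem:short}, and completes the proof of Theorem~\ref{thm:upper}. \qed

\end{document}
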